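# A Fourth-Root Law for Covariance-Free Combinations of Random Projection p-Values in the Gaussian Two-Sample Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random projection tests compare two high-dimensional means through Hotelling $p$-values computed in $B$ random subspaces. Ouyang, Peng, Xu and Qiu (2026) merge these $p$-values by the Cauchy rule and prove consistency, for fixed $B$, when the squared mean difference is of larger order than $p/n^{3/2}$. We determine how far any function of the $p$-values can improve on this while keeping its level for every covariance matrix. We consider Gaussian samples of comparable sizes with a common covariance, independent Gaussian projections of dimension proportional to $n$, and $p/n\to\infty$. Against alternatives with covariance eigenvalues bounded above and below, the detection boundary is $p/(n^{3/2}B^{1/4})+\sqrt p/n$. Order $(p/n)^2$ projections are therefore necessary and sufficient for the full-data rate. When $B\to\infty$ and $B=o(\min\{n^2,p^2/n^2\})$, we find the exact limit of the maximin power. For spherical covariance and $1\ll B\ll(p/n)^2$, the Cauchy rule gains at most a factor $(\log B)^{3/2}$ over one projection, whereas $B^{1/4}$ is attainable.

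## 1 Introduction

Comparing two mean vectors is difficult when there are many more variables than observations. Consider independent samples of sizes $n_1$ and $n_2$ from $N_p(\mu_1,\Sigma)$ and $N_p(\mu_2,\Sigma)$. With $\delta=\mu_1-\mu_2$, the problem is to test
$$H_0:\delta=0\quad\text{against}\quad H_1:\delta\ne0 .$$
Write $n=n_1+n_2-2$ and $c_n=n_1n_2/(n_1+n_2)$. Let $\mathbf d$ be the difference of the sample means and $S$ the pooled sample covariance. Hotelling's statistic requires $S^{-1}$, which does not exist for $p>n$. Bai and Saranadasa (1996) and Chen and Qin (2010) use $\|\mathbf d\|^2$ instead. For bounded spectra their tests detect $\|\delta\|^2\gg\sqrt p/n$, which is the optimal order even for known $\Sigma$ (see Baraud, 2002).

Lopes, Jacob and Wainwright (2011) first reduce the dimension with a random $k\times p$ matrix. Independent matrices $P_1,\dots,P_B$ give the statistics
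$$T_b^2=c_n(P_b\mathbf d)^\top(P_bSP_b^\top)^{-1}P_b\mathbf d$$
and their $F$-test $p$-values $p_1,\dots,p_B$. Under $H_0$, each $p_b$ is uniform whatever $\Sigma$ is, but the joint law is harder to handle. Thulin (2014) calibrates a related aggregate by permutation. Srivastava, Li and Ruppert (2016) calibrate the average $p$-value by simulation, although its null law can depend on $\Sigma$ (*P-RAPTT*, 2026).

Ouyang et al. (2026) avoid resampling by referring
$$T_{\rm CRPT}=\frac1B\sum_{b=1}^B\tan\{\pi(1/2-p_b)\}$$
to the Cauchy distribution. For fixed $B$ and bounded spectra, they justify this in the far null tail and prove consistency when $\|\delta\|^2\gg p/n^{3/2}$. A single projection achieves the same order, which misses the full-data rate by a factor $\sqrt{p/n}$. We ask how much of this gap can be closed by more projections and a better formula. We require the formula to remain valid for every $\Sigma$, as each $p_b$ is.

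The closest earlier work concerns equicorrelated normal scores. Hartung (1999) estimates their correlation by one minus their sample variance, and our statistic adapts that idea. Follmann and Proschan (2012) show that plugging in an estimate behaves badly when the correlation tends to zero at a critical rate, and they construct valid tests. The same difficulty drives our lower bound. In that model, Ota (2026) identifies $(\log B)^{-3/2}$ as the local scale of the Cauchy rule of Liu and Xie (2020). Other optimality and validity results treat arbitrary dependence (Vovk, Wang and Wang, 2022), exchangeability (Gasparin, Wang and Ramdas, 2025), or independent studies (Szabó et al., 2023). None of these determines the best power of projected Hotelling $p$-values, whose dependence is non-Gaussian and indexed by an arbitrary $\Sigma$.

Under Conditions 1 and 2 below, and for alternatives with bounded spectra, we obtain three results.

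1. A closed-form combination is valid in finite samples for every $\Sigma$, and is consistent when
$$\|\delta\|^2\gg \frac{p}{n^{3/2}B^{1/4}}+\frac{\sqrt p}{n}.$$
2. No function of $p_1,\dots,p_B$ that is valid for every $\Sigma$ improves this order. We assume neither symmetry nor monotonicity, and we allow randomization.
3. For $B\to\infty$ with $B=o(\min\{n^2,p^2/n^2\})$, the maximin power over these functions converges to an explicit curve.

Section 2 constructs the test, and Section 3 gives its power and the matching bounds. Section 4 treats the Cauchy rule, and Section 5 lists open questions. The proofs are in the Appendix.

## 2 A Covariance-Free Combination Test

### 2.1 The combined statistic

**Condition 1.** The two samples are independent and Gaussian with a common positive definite covariance $\Sigma$. The matrices $P_1,\dots,P_B\in\mathbb R^{k\times p}$ have independent standard normal entries and are independent of each other and of the data. Also $1\le k<n<p$.

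Fix $\alpha\in(0,1/2)$. A *combination rule* is a Borel function $\varphi(p_1,\dots,p_B)\in[0,1]$ giving the probability of rejection. It may depend on $n_1,n_2,k,p,B$. We call it *valid* if $\mathbb E\varphi\le\alpha$ under $H_0$ for every positive definite $\Sigma$.

Put
$$N=n+1,\qquad a=\frac kN,\qquad s^2=\frac{2a(1-a)}{N+2},\qquad h_b=\frac{T_b^2}{n+T_b^2},\qquad x_b=\frac{h_b-a}{s}.$$
Under $H_0$, $h_b$ has the law $\nu={\rm Beta}(k/2,(N-k)/2)$. Thus $x_b$ is a decreasing function of $p_b$ with null mean zero and null variance one. Let $\gamma$ be its third null moment, and define
$$\bar x=\frac1B\sum_b x_b,\qquad \hat v=1+\gamma\bar x-\frac1B\sum_b(x_b-\bar x)^2 .$$

Both a mean difference and dependence among the projections can make $\bar x$ large. Dependence also reduces the spread of the scores, and $\hat v$ measures this reduction. We reject when $\bar x$ is too large to be explained by $\hat v$.

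### 2.2 Behavior under the null

**Theorem 2.1.** There is an absolute constant $C_0$ such that, under Condition 1 and $H_0$, for every $\varepsilon>0$,
$$\mathbb P\big(\bar x>0,\ |\hat v|\le\varepsilon\bar x^2\big)\le C_0\,\varepsilon^{1/5}.$$

Consequently the rule
$$\psi_\alpha=\mathbf 1\{\bar x>0,\ |\hat v|\le(\alpha/C_0)^5\,\bar x^2\}$$
is valid, with no restriction on $B$ or on the spectrum of $\Sigma$. Its constant is conservative. Section 3.3 gives a refinement that is asymptotically sharp.

## 3 Asymptotic Power Analysis

**Condition 2.** As $n\to\infty$, we have $n_1/n\to\pi_s\in(0,1)$, $k/n\to\pi_d\in(0,1)$ and $p/n\to\infty$. The sequence $B=B_n\ge1$ is arbitrary.

We measure the signal by
$$\theta=\omega\,\frac{c_n\|\delta\|^2}{\operatorname{tr}\Sigma},\qquad \omega=\frac{Ns}{2}\asymp\sqrt n .$$
For bounded spectra, $\theta\asymp n^{3/2}\|\delta\|^2/p$, so the signal condition of Ouyang et al. (2026) is $\theta\to\infty$. Fix $\kappa\ge1$ and let
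$$\mathcal A(t)=\{(\delta,\Sigma):\ \lambda_{\max}(\Sigma)\le\kappa\lambda_{\min}(\Sigma),\ \theta\ge t\}.$$

### 3.1 Power of $\psi_\alpha$

**Theorem 3.1.** Suppose Conditions 1–2 hold and $t_n/(B^{-1/4}+\sqrt{n/p})\to\infty$. Then $\inf_{\mathcal A(t_n)}\mathbb E\psi_\alpha\to1$.

When $B\to\infty$, this includes signals with $\theta\to0$, against which a single projected test has limiting power $\alpha$.

### 3.2 The detection boundary of all valid rules

Define the maximin power
$$\beta_n(t)=\sup_{\varphi\text{ valid}}\ \inf_{\mathcal A(t)}\mathbb E\varphi .$$

**Theorem 3.2.** Under Conditions 1–2,
$$\beta_n(t_n)\to1\quad\text{if and only if}\quad \frac{t_n}{B^{-1/4}+\sqrt{n/p}}\to\infty .$$

For fixed $B$, the order $p/n^{3/2}$ therefore cannot be improved. The full-data order $\sqrt p/n$ corresponds to $\theta\asymp\sqrt{n/p}$. A valid rule attains it if and only if $\liminf Bn^2/p^2>0$.

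The lower bound uses a null covariance with about $n\sqrt B$ dominant eigenvalues. Under it, the scores share a random shift of order $B^{-1/4}$. Their conditional variance falls only by order $B^{-1/2}$, which is the sampling error of a variance estimated from $B$ observations. The proof shows that no other feature of the $p$-values distinguishes this shift from a signal.

**Remark 1.** The fourth root is the cost of validity for every $\Sigma$. Suppose validity is required only for condition numbers at most a known $\kappa$. Lemma B.1 and (B.3) then give $\operatorname{Var}\bar x\le B^{-1}+Cn/p$ under $H_0$. By Lemma B.2, the resulting Chebyshev test detects $\theta\gg B^{-1/2}+\sqrt{n/p}$, so order $p/n$ projections suffice for the full-data rate.

### 3.3 The exact power envelope

Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$.

**Theorem 3.3.** Suppose Conditions 1–2 hold, $B\to\infty$ and $B=o(\min\{n^2,p^2/n^2\})$. For every $\tau>0$,
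$$\beta_n(\tau B^{-1/4})\to\beta^*(\tau):=\Phi\left(\min_{0<t<\Phi^{-1}(1-\alpha)}\left\{\frac{\tau^2}{\sqrt2\,t^2}+\Phi^{-1}\Big(\frac{\alpha}{\bar\Phi(t)}\Big)\right\}\right).$$

At $\alpha=0.05$, the limit is about $0.59$ for $\tau=1$ and $0.96$ for $\tau=2$. It is approached by the rule that rejects when $\psi_\eta=1$ or when
$$B^{1/4}\bar x\ge\tau-\eta\quad\text{and}\quad-1/\eta\le\sqrt B\,\hat v\le\sqrt2\,\Phi^{-1}(\beta),\tag{3.1}$$
with $\beta$ slightly below $\beta^*(\tau)$ and $\eta$ small. In this range, the sample mean and variance of the scores thus suffice for maximin optimality among all valid functions of the $p$-values.

## 4 Comparison with the Cauchy Combination

The next result carries the scale found by Ota (2026) for normal scores over to projected Hotelling statistics.

**Proposition 4.1.** Suppose Conditions 1–2 hold, $\Sigma=\sigma^2I_p$, $B\to\infty$ and $B=o(p^2/n^2)$. If $\theta(\log B)^{3/2}\to0$, then $T_{\rm CRPT}$ converges in distribution to the standard Cauchy law.

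Hence, for $B^{-1/4}\ll\theta\ll(\log B)^{-3/2}$ in this setting, the Cauchy test has limiting power $\alpha$ and $\psi_\alpha$ has limiting power one.

## 5 Conclusion

In the Gaussian setting studied here, $B$ independent projections improve the detection boundary of the best covariance-free combination by a factor $B^{1/4}$, until the full-data rate is reached.

The order of the boundary is settled for all $B$, but the exact envelope is proved only in the range of Theorem 3.3. The lower bound does not cover dependent projections, or rules that also use the matrices $P_b$ or the raw data. Our rules are in general not monotone in the $p$-values, and we have not tuned or simulated them at small sample sizes.

# Appendix

## A Notation and standard facts

The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $s_{\min}$ is the least singular value. The letters $g$ and $G$ denote standard Gaussian vectors and matrices. Constants $c,C$ may depend on $\pi_s,\pi_d,\kappa$. For a law $Q$ and a test $\chi$, $Q^B\chi$ is the expectation of $\chi$ under the $B$-fold product of $Q$.

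For $d\ge0$, put $\Psi_d(\beta)=\Phi(\Phi^{-1}(\beta)-d)$. This function is jointly continuous, and it is increasing and convex in $\beta\in[0,1]$.

**Canonical form.** An orthogonal transformation of the observations gives a $p\times N$ matrix $Y$ with independent Gaussian columns of covariance $\Sigma$. The first column $Y_1=\sqrt{c_n}\,\mathbf d$ has mean $\mu=\sqrt{c_n}\,\delta$. The other columns are centered and satisfy $\sum_{j\ge2}Y_jY_j^\top=nS$.

For a $k\times N$ matrix $W$, let $h(W)=e_1^\top W^\top(WW^\top)^{-1}We_1$. By the Sherman–Morrison formula,
$$h_b=h(P_bY)=e_1^\top\Pi_be_1,$$
where $\Pi_b$ projects onto the row space of $P_bY$. Given $Y$, the rows of all the $P_bY$ are independent $N(0,K)$ vectors, where $K=Y^\top Y$.

The polynomial $H=x^2-\gamma x-1$ is orthogonal to $1$ and $x$ under $\nu$. With $H_b=H(x_b)$ and $\bar H=B^{-1}\sum_bH_b$, we have $\hat v=\bar x^2-\bar H$. Set
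$$m=\mathbb E(x_1\mid Y),\qquad m_2=\mathbb E(H_1\mid Y),\qquad w=m^2-m_2 .$$
Whenever $\mathbb Ex_1^4=O(1)$, conditional independence gives
$$\bar x=m+O_p(B^{-1/2}),\qquad \bar H=m_2+O_p(B^{-1/2}).\tag{A.1}$$

**The $K$-model.** Under $H_0$, $YO$ has the law of $Y$ for every orthogonal $O$. Every null law is therefore a mixture over $K$ of the following model. The matrix $K$ is fixed and positive definite. The $\Pi_b$ project onto the row spaces of independent matrices $G_bK^{1/2}$. Finally, $h_b=e^\top\Pi_be$ for an independent uniform unit vector $e$. In this model, conditioning on $Y$ becomes conditioning on $e$. Put
$$M=\mathbb E(\Pi_1\mid K)-aI,\qquad \rho(K)=\frac{\|M\|_F^2}{Na(1-a)} .$$
Then $m=e^\top Me/s$. By (F1) below, $\mathbb Ew=\mathbb Em^2=\rho(K)$.

We use the following facts.

**(F1)** For traceless symmetric $A$, the variable $e^\top Ae$ has mean zero and variance $2\|A\|_F^2/\{N(N+2)\}$. It is asymptotically normal if $\|A\|/\|A\|_F\to0$, as one sees by writing $e=g/\|g\|$. Under $\nu$ and Condition 2, $x$ is asymptotically standard normal, and it is uniformly sub-Gaussian by concentration on the sphere. Also $\gamma=O(n^{-1/2})$ and $\mathbb E_\nu H^2\to2$.

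**(F2)** Let $G$ be $i\times j$ with $i\le j\to\infty$. Every fixed moment of $\|G\|/\sqrt j$ is bounded. If $i\le(1-c)j$, the same holds eventually for $\sqrt j/s_{\min}(G)$ (Halko et al., 2011, Section 10.1).

**(F3)** Let $G_1,G_2$ be jointly Gaussian, each standard, with cross-covariance of operator norm $z$. Let $F_i^{(l)}$ be the degree-$l$ Hermite component of $F_i\in L^2$. Mehler's formula gives
$$|\operatorname{Cov}\{F_1(G_1),F_2(G_2)\}|\le\sum_{l\ge1}z^l\|F_1^{(l)}\|_2\|F_2^{(l)}\|_2 .$$

**(F4)** A nonzero polynomial $f$ of degree at most four satisfies $\mathbb P(|f(g)|\le t\|f\|_2)\le Ct^{1/4}$ for all $t>0$, with $C$ absolute (Carbery and Wright, 2001).

**(F5)** Let $Q_n,Q_n'$ have densities $f,L$, and let $B\to\infty$. Suppose that
$$B\int(\sqrt f-\sqrt L)^2\to \frac{d^2}4,\qquad B\int_{|f-L|\ge\varepsilon L}(\sqrt f-\sqrt L)^2\to0\quad\text{for all }\varepsilon>0.$$
Then the log likelihood ratio of $Q_n^B$ to $Q_n'^B$ tends to $N(-d^2/2,d^2)$ under $Q_n'^B$ (Le Cam's second lemma; Oosterhoff and van Zwet, 1979). By the Neyman–Pearson lemma, $Q_n^B\chi\ge\Psi_d(Q_n'^B\chi)-o(1)$ uniformly over tests $\chi$.

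**(F6)** Suppose $B\to\infty$, $\mathbb EH_1^4=O(1)$, $m_2\to_p0$, $\mathbb EH_1^2\to2$ and $\mathbb EH_1^2H_2^2\to4$. Then $\mathbb E(H_1^2\mid Y)\to2$ in $L^2$. By Lyapunov's theorem, the conditional law of $\sqrt B(\bar H-m_2)$ given $Y$ tends to $N(0,2)$ in probability.

## B Technical details

### B.1 Proof of Theorem 2.1

Work in the $K$-model and condition on $\Pi_1,\dots,\Pi_B$. Each $h_b$ still has law $\nu$, so $\mathbb E_e\bar H=0$. With $\bar\Pi=B^{-1}\sum_b\Pi_b$, it follows that
$$\mathbb E_e\hat v=\mathbb E_e\bar x^2=v:=\frac{\|\bar\Pi-aI\|_F^2}{Na(1-a)} .$$
If $v=0$, then $\bar x=0$ and there is nothing to prove.

Otherwise, $f(g)=\|g\|^4\hat v(g/\|g\|)$ is a quartic polynomial with $\|f\|_2\ge\mathbb Ef=N(N+2)v$. The event $\|g\|^4\le2N(N+2)$ has probability at least $1/2$ and is independent of $g/\|g\|$. Hence (F4) gives
$$\mathbb P_e(|\hat v|\le tv)\le2\,\mathbb P(|f|\le2t\|f\|_2)\le C_1t^{1/4},\tag{B.1}$$
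with $C_1$ absolute. For $u>0$, Markov's inequality now yields
$$\mathbb P_e(|\hat v|\le\varepsilon\bar x^2)\le\mathbb P_e(\bar x^2>v/u)+\mathbb P_e(|\hat v|\le\varepsilon v/u)\le u+C_1(\varepsilon/u)^{1/4}.$$
Take $u=\varepsilon^{1/5}$. ∎

### B.2 Proof of Theorem 3.1

#### B.2.1 Main argument

Take any sequence of alternatives in $\mathcal A(t_n)$. By passing to subsequences, we may assume that $\theta\to\infty$ or $\theta=O(1)$. Lemma B.2(i) covers the first case.

In the second case, $B^{-1/2}=o(\theta^2)$. Lemma B.2(ii) and (A.1) then give $\bar x/\theta\to_p1$ and $\bar H/\theta^2\to_p1$. Thus $\mathbb P(\bar x>0)\to1$ and $\hat v/\bar x^2\to_p0$. ∎

#### B.2.2 Technical lemmas for Theorem 3.1

**Lemma B.1.** Let $F$ be a bounded function on $[0,1]$, orthogonal in $L^2(\nu)$ to all polynomials of degree less than $j$.

(i) $F(h(G))$ has no Hermite component of degree less than $2j$.

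(ii) Let $u\in\mathbb R^k$ satisfy $\vartheta:=\|u\|^2/\sqrt k\le1$. For $l<2j$, the degree-$l$ component of $F(h(G+ue_1^\top))$ has squared norm at most $C_j\|F\|_2^2\,\vartheta^{2j-l}$.

*Proof.* (i) Let $\phi$ be a polynomial in $G$ of degree less than $2j$. Averaging $\phi$ over orthogonal transformations of the last $N-1$ columns does not change $\mathbb E\{F(h)\phi\}$. By the first fundamental theorem for the orthogonal group, the average is a polynomial in $Ge_1$ and $\Gamma=GG^\top$. Its degree in $Ge_1$ is less than $2j$.

Now $Ge_1=\sqrt h\,\Gamma^{1/2}u_0$, where $h,\Gamma,u_0$ are independent and $u_0$ is uniform on the unit sphere. Odd powers of $\sqrt h$ vanish on averaging over $u_0$. The conditional mean of the averaged polynomial given $h$ is therefore a polynomial in $h$ of degree less than $j$. This is orthogonal to $F$.

(ii) The Hermite expansion gives
$$\mathcal F(A):=\mathbb EF(h(G+A))=\sum_{d\ge2j}\langle f_d,A^{\otimes d}\rangle,$$
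with symmetric tensors satisfying $\|f_d\|\le\|F\|_2/\sqrt{d!}$. Tensor norms in this proof are Euclidean. The component to be bounded has norm $\|\nabla^l\mathcal F(A)\|/\sqrt{l!}$ at $A=ue_1^\top$.

Each $f_d$ is invariant under left multiplication of its arguments by $O\in O(k)$. So the contraction $f_d[(OA)^{\otimes i}]$ has the same norm for all $O$. Averaging its square over Haar measure and using Cauchy–Schwarz, we get
$$\|f_d[A^{\otimes i}]\|^2\le\|f_d\|^2\,\|\mathbb E(OA)^{\otimes2i}\|=\|f_d\|^2\{\mathbb E\langle Ou,u\rangle^{2i}\}^{1/2}\le\|f_d\|^2(2^ii!)^{1/2}\vartheta^i .$$
The last step uses $\mathbb E\langle Ou,u\rangle^{2i}\le\|u\|^{4i}(2i-1)!!/k^i$. Differentiating the series term by term gives
$$\frac{\|\nabla^l\mathcal F(A)\|}{\sqrt{l!}}\le\|F\|_2\sum_{i\ge2j-l}\binom{l+i}{l}^{1/2}\Big(\frac{2^i}{i!}\Big)^{1/4}\vartheta^{i/2}\le C_j'\|F\|_2\,\vartheta^{(2j-l)/2}.\qquad∎$$

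**Lemma B.2.** Assume Conditions 1–2 and $\lambda_{\max}(\Sigma)\le\kappa\lambda_{\min}(\Sigma)$.

(i) If $\theta\to\infty$, then $\bar x\to_p\infty$ and $\hat v/\bar x^2\to_p0$.

(ii) If $\sqrt{n/p}\ll\theta=O(1)$, then $x_1$ has bounded moments, $m/\theta\to_p1$ and $m_2/\theta^2\to_p1$.

(iii) If, in (ii), also $\theta\to0$ and $B\to\infty$, then $\sqrt B(\bar H-m_2)\Rightarrow N(0,2)$.

*Proof.* Put $\Omega_b=P_b\Sigma P_b^\top$, $u_b=\Omega_b^{-1/2}P_b\mu$, $\Lambda_b=\|u_b\|^2$ and $\bar\Lambda=k\theta/\omega$. Bernstein's inequality on a net of the unit sphere of $\mathbb R^k$ gives $\|\Omega_b/\operatorname{tr}\Sigma-I\|\to_p0$. Since $\|P_b\mu\|^2\sim\|\mu\|^2\chi_k^2$, we get $\Lambda_b/\bar\Lambda\to_p1$. By (F2), this convergence holds in every $L^i$.

The noncentral $F$ law gives
$$h_1\overset d=\frac{U+U'}{U+U'+V},\qquad U\sim\chi^2_k,\quad V\sim\chi^2_{N-k},\quad U'\mid J\sim\chi^2_{2J}.$$
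Here $U,V,U'$ are independent, and $J\mid\Lambda_1$ is Poisson with mean $\Lambda_1/2$. Setting $U'=0$ changes $x_1$ by at most $U'/\{s(U+V)\}$. Hence
$$\mathbb E(|x_1|^i\mid P_1)\le C_i(1+\Lambda_1/\sqrt k)^i,\tag{B.2}$$
and $x_1\Rightarrow N(0,1)$ if $\theta\to0$.

The beta moments give $\operatorname{Var}(x_1\mid J)\le C$ and
$$\mathbb E(x_1\mid J)=\frac{1-a}s\,\frac{2J}{N+2J},\qquad \mathbb E(H_1\mid J)=H^*\frac{2J(2J-2)}{(N+2J)(N+2J+2)},$$
where $H^*\sim(1-a)^2/s^2$ is the value of $H$ at $h=1$. To verify the second formula, note that the numerator over this denominator is quadratic in $J$. It vanishes at $J=0,1$ by orthogonality, and the ratio tends to $H^*$ as $J\to\infty$.

(i) Here $2J/\bar\Lambda\to1$ in $L^2$. Let
$$\theta^*=\frac{1-a}{s}\,\frac{\bar\Lambda}{N+\bar\Lambda}\asymp\min(\theta,\sqrt n)\to\infty .$$
The ratio $\mathbb E(x_1\mid J)/\theta^*$ lies between $1$ and $2J/\bar\Lambda$. Thus $x_1/\theta^*\to1$ in $L^2$, and $B^{-1}\sum_b(x_b-\theta^*)^2=o_p(\theta^{*2})$. Both claims follow.

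(ii) We have $J/N\to_p0$ and $(1-a)\bar\Lambda/(sN)\sim\theta$. Apply the Poisson identity $\mathbb E\{2Jf(J)\}=\mathbb E\{\Lambda_1f(J+1)\}$ once to the first conditional mean and twice to the second. This gives $\mathbb Ex_1\sim\theta$ and $\mathbb EH_1\sim\theta^2$.

It remains to bound $\operatorname{Var}m=\operatorname{Cov}(x_1,x_2)$ and $\operatorname{Var}m_2=\operatorname{Cov}(H_1,H_2)$. Given $P_1,P_2$, we can write $h_b=h(G_b+u_be_1^\top)$. The cross-covariance of $G_1,G_2$ has norm
$$z=\|\Omega_1^{-1/2}P_1\Sigma P_2^\top\Omega_2^{-1/2}\| .$$
The matrix $\Omega_1^{-1/2}P_1\Sigma$ has rank $k$ and norm at most $\lambda_{\max}(\Sigma)^{1/2}$. Hence $z\le\sqrt\kappa\,\|G\|/s_{\min}(P_2)$ for a $k\times k$ standard Gaussian $G$. By (F2),
$$\|z\|_{L^i}=O(\sqrt{n/p})\quad\text{for each }i.\tag{B.3}$$

The two conditional means given $P_1,P_2$ are independent, so each covariance equals the expected conditional covariance. Take $j=1$ for $x$ and $j=2$ for $H$, and put $\vartheta=\max(\Lambda_1,\Lambda_2)/\sqrt k$. Apply (F3), using Lemma B.1(ii) for the low degrees when $\vartheta\le1$ and (B.2) otherwise. By Hölder's inequality, the covariance is at most
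$$C\sum_{l=1}^{2j}\mathbb E\{z^l\vartheta^{2j-l}(1+\vartheta)^{2j}\}\le C'\sum_{l=1}^{2j}(n/p)^{l/2}\theta^{2j-l}=o(\theta^{2j}).$$

(iii) Asymptotic normality and (B.2) give $\mathbb EH_1^2\to2$. By (F3), (B.2) and (B.3), $\operatorname{Cov}(H_1^2,H_2^2)\to0$. Apply (F6). ∎

### B.3 Proof of Theorem 3.2

#### B.3.1 Main argument

Sufficiency follows from Theorems 2.1 and 3.1. For necessity, suppose $\beta_n(t_n)\to1$ while $t_n=O(B^{-1/4}+\sqrt{n/p})$ along a subsequence. Along a further subsequence, one of the following cases holds.

*Case 1: $B$ is constant, or $B\ge cp^2/n^2$.* Given the projections, the $p$-values depend on the data only through a subspace of dimension $d$. Take $d=Bk$ for constant $B$, and $d=p$ otherwise. Then $\lambda:=2t_n/\omega=O(d^{-1/2})$.

Let $\Sigma=I_p$ and draw $\mu\sim N(0,\lambda I_p)$, so that $\mathbb P(\theta\ge t_n)\to1$. The laws $N(0,(1+\lambda)I_d)$ and $N(0,I_d)$ are mutually contiguous. Power tending to one would therefore force the size to tend to one, a contradiction.

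*Case 2: $B\to\infty$ and $B=o(p^2/n^2)$.* Here $t_n\le\tau B^{-1/4}$ for some $\tau$. Lemma B.4 gives $\alpha\ge\bar\Phi(\tau/\sqrt r)$ for every $r>0$. Letting $r\to\infty$ contradicts $\alpha<1/2$. ∎

#### B.3.2 Technical lemmas for Theorem 3.2

We change to the coordinate $y=\omega\log\{h/(1-h)\}+\text{const}$, centered under $\nu$. Its variance under $\nu$ is bounded. Let $\nu_t$ be the law of $y+t$ under $\nu$, and let $Q_Y$ be the conditional law of $y_1$ given $Y$.

The density of $y$ under $\nu$ is proportional to $h^{k/2}(1-h)^{(N-k)/2}$. Regarding $x$ as a function of $y$, differentiation gives
$$\frac{d}{dy}\log\frac{d\nu}{dy}=-x,\qquad x'=\frac{(N+2)h(1-h)}{Na(1-a)},\qquad x''=\frac{(1-2h)x'}{\omega}.\tag{B.4}$$

**Lemma B.3.** Assume Conditions 1–2 with $p$ replaced by $q$. Let $\delta=0$ and $\Sigma=I_q$. Put $\varrho=2\omega^2/q$ and $\xi=\omega\log(\|Y_1\|^2/q)$.

(i) $\rho(K)/\varrho\to_p1$ and $m=\xi+o_p(\sqrt\varrho)$.

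(ii) Suppose $B\to\infty$ and $\sqrt B\varrho=O(1)$. Then $D:=\sqrt{B/2}\,|w|=O_p(\sqrt B\varrho)$, and
$$Q_Y^B\chi\ge\Psi_D(\nu_m^B\chi)-o_p(1)$$
uniformly over tests $\chi$. In particular, if $\sqrt B\varrho\to0$, the total variation distance between $Q_Y^B$ and $\nu_m^B$ tends to zero in probability.

*Proof.* (i) Let $\Delta=NK/\operatorname{tr}K-I$. Standard Wishart estimates give
$$\|\Delta\|=O_p(\sqrt{N/q}),\qquad\|\Delta\|_F^2=\{1+o_p(1)\}N^2/q,\qquad\omega\Delta_{11}=\xi+o_p(\sqrt\varrho).$$
Given $K$, $\Pi_1$ projects onto the image under $(I+\Delta)^{1/2}$ of a uniform $k$-dimensional subspace. If $\Pi^0$ projects onto that subspace, then in operator norm
$$\Pi_1=\Pi^0+\tfrac12\{(I-\Pi^0)\Delta\Pi^0+\Pi^0\Delta(I-\Pi^0)\}+O(\|\Delta\|^2).$$
By orthogonal equivariance, the linear term has expectation $b_N\Delta$ for a scalar $b_N$. Evaluating at $\Delta=e_1e_1^\top-I/N$ shows that
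$$b_N=\frac{N}{N-1}\,\mathbb E_\nu h(1-h)\sim a(1-a)\sim\omega s.$$
Therefore $\|M-b_N\Delta\|_F=O_p(N^{3/2}/q)=o_p(N/\sqrt q)$, which proves the first claim.

The matrix $M-b_N\Delta$ is traceless, and its law is invariant under orthogonal conjugation. By (F1), its $(1,1)$ entry is $o_p(q^{-1/2})$. Since $m=M_{11}/s$, the second claim follows.

(ii) Let $\phi_j$ be the orthonormal polynomials in $h$ under $\nu$, and put $a_j=\mathbb E\{\phi_j(h_1)\mid Y\}$. With $z$ as in (B.3), Lemma B.1(i) and (F3) give
$$\mathbb Ea_j^2=\mathbb E\,\phi_j(h_1)\phi_j(h_2)\le\mathbb Ez^{2j}.$$
Rotate the row space of $P_1$ to the first $k$ coordinates, and split $P_2=(G',G'')$ accordingly. Then $z^2/(1-z^2)\le\|G'\|^2/s_{\min}(G'')^2$. By (F2),
$$\mathbb Ea_1^2=O(\varrho),\qquad\mathbb Ea_2^2=O(\varrho^2),\qquad\sum_{j\ge3}\mathbb Ea_j^2\le\mathbb E\frac{z^6}{1-z^2}=O(\varrho^3).$$
Hence $w=O_p(\varrho)$. Finite signed measures on $[0,1]$ are determined by their moments, so $Q_Y$ has the $\nu$-density
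$$f=1+mx+m_2H/\|H\|_2^2+R,\qquad\|R\|_2=O_p(\varrho^{3/2}).$$

By tightness, it suffices to prove the inequality along deterministic sequences of $Y$ with $m=O(B^{-1/4})$, $m_2=O(B^{-1/2})$ and $\|R\|_2=O(B^{-3/4})$. Passing to a subsequence, we may also assume $D\to d$.

Let $L=d\nu_m/d\nu$. By (B.4), $\log L=mx-m^2x'/2+O(|m|^3)$ uniformly in $y$. The function $x'$ is bounded and tends to one in $\nu$-probability. Since $x$ is uniformly sub-Gaussian and $\gamma\to0$,
$$L=1+mx+\tfrac12m^2H+o(B^{-1/2}),\qquad f-L=-\tfrac12wH+o(B^{-1/2})\quad\text{in }L^2(\nu).$$

For large $n$, $L<1/4$ forces $|mx|\ge1$. So $\nu(L<1/4)=O(m^8)=O(B^{-2})$, and
$$B\int_{L<1/4}(\sqrt f-\sqrt L)^2d\nu\le B\,\|f-L\|_2\,\nu(L<1/4)^{1/2}\to0 .$$
Elsewhere $\sqrt f+\sqrt L\ge1/2$, and this sum tends to $2$ in $\nu$-probability. As $H^2$ is uniformly integrable,
$$\sqrt B(\sqrt f-\sqrt L)=-\tfrac14\sqrt B\,wH+o(1)\quad\text{in }L^2(\nu).$$
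The square of the left side is thus uniformly integrable, and its integral tends to $d^2/4$. Also $\nu(|f-L|\ge\varepsilon L)\to0$. Now (F5) applies. ∎

**Lemma B.4.** Assume Conditions 1–2, $B\to\infty$ and $B=o(p^2/n^2)$. Fix $r,\tau>0$. Let $q=\lceil2\omega^2\sqrt B/r\rceil$, and let $D=O_p(1)$ be as in Lemma B.3 for this $q$. Then
$$\alpha\ge\bar\Phi(\tau/\sqrt r)\;\mathbb E\Psi_D\big(\beta_n(\tau B^{-1/4})\big)-o(1).$$

*Proof.* Take any sequence of valid rules $\varphi$, regarded as functions of $\mathbf y=(y_1,\dots,y_B)$. For large $n$ we have $N\le q<p$.

*Step 1: the null.* Let $\Sigma=\operatorname{diag}(I_q,tI_{p-q})$ and send $t\downarrow0$ with $n$ fixed. Then $K$ converges to the positive definite Gram matrix of the first $q$ coordinates. The conditional Gaussian law of $(P_bY)_b$ therefore converges in total variation. So $\mathbb E\varphi\le\alpha$ also holds in the model of Lemma B.3.

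*Step 2: a common shift.* With identity covariance in dimension $q$, and any $\delta$,
$$\mathbf y=\xi\mathbf 1+\boldsymbol\zeta,\qquad\xi=\omega\log(\|Y_1\|^2/q),$$
where $\boldsymbol\zeta$ is $\mathbf y$ recomputed after rescaling $Y_1$ to length $\sqrt q$. The other columns of $Y$ and the $P_b$ are rotation invariant. Hence $\boldsymbol\zeta$ is independent of $Y_1$, and its law does not depend on $\delta$. Write $\xi',\boldsymbol\zeta'$ for the same quantities in dimension $p$.

Under $\nu_m^B$, the event $|\bar y-m|\le B^{-1/3}$ has probability tending to one. Lemma B.3(ii) transfers this to $Q_Y^B$. Together with Lemma B.3(i), applied in dimensions $q$ and $p$, this gives
$$\bar\zeta=o_p(B^{-1/4}),\qquad\bar\zeta'=o_p(B^{-1/4}).\tag{B.5}$$

*Step 3: the law of the shift.* Under the null in dimension $q$, Stirling's formula and Scheffé's lemma give $B^{1/4}\xi\to N(0,r)$ in total variation.

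For the alternative, let $\mathcal N$ be $N(0,r)$ conditioned on $[\tau,\infty)$. Take $\Sigma=I_p$, fix the direction of $\delta$, and put $\theta=uB^{-1/4}$ with $u\sim\mathcal N$. This prior is supported on $\mathcal A(\tau B^{-1/4})$. We can write
$$\|Y_1\|^2=(\|\mu\|+g)^2+\chi^2_{p-1},\qquad\|\mu\|^2=\frac{pu}{\omega B^{1/4}},$$
with noise variables independent of $u$. Since $\omega B^{1/4}=o(\sqrt p)$, uniformly on compact subsets of $[\tau,\infty)$ we have
$$B^{1/4}\xi'=u+o_p(1),\qquad\frac{\partial}{\partial u}B^{1/4}\xi'=\frac{p\,(1+g/\|\mu\|)}{\|Y_1\|^2}=1+o_p(1).$$
A change of variables, conditional on the noise, gives $B^{1/4}\xi'\to\mathcal N$ in total variation.

*Step 4: comparison.* Define the translation-invariant tests
$$\chi_u(\mathbf y)=\varphi\big(\mathbf y-\bar y\mathbf 1+uB^{-1/4}\mathbf 1\big),$$
and put $b(u)=\nu_0^B\chi_u$. By invariance, $b(u)=\nu_t^B\chi_u$ for every $t$.

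We have $\varphi(\mathbf y)=\chi_u(\boldsymbol\zeta)$ at $u=B^{1/4}(\xi+\bar\zeta)$. Condition on $\boldsymbol\zeta$, and use Step 3, (B.5) and the continuity of translation in $L^1$. The same argument applies under the prior. We obtain
$$\mathbb E_{\rm null}\varphi=\int\mathbb E\chi_u(\boldsymbol\zeta)\,N(0,r)(du)+o(1),\qquad\mathbb E_{\rm prior}\varphi=\int\mathbb E\chi_u(\boldsymbol\zeta')\,\mathcal N(du)+o(1).$$
By translation invariance, the two integrands are null expectations of $\chi_u(\mathbf y)$ in dimensions $q$ and $p$. Lemma B.3(ii) therefore gives, uniformly in $u$,
$$\mathbb E\chi_u(\boldsymbol\zeta)\ge\mathbb E\Psi_D(b(u))-o(1),\qquad\mathbb E\chi_u(\boldsymbol\zeta')=b(u)+o(1).$$
Restrict the null integral to $u\ge\tau$ and apply Jensen's inequality:
$$\alpha\ge\bar\Phi(\tau/\sqrt r)\,\mathbb E\Psi_D\Big(\int b\,d\mathcal N\Big)-o(1).$$
Finally, $\int b\,d\mathcal N\ge\inf_{\mathcal A(\tau B^{-1/4})}\mathbb E\varphi-o(1)$. Choose rules within $o(1)$ of the maximin value, and use the tightness of $D$. ∎

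### B.4 Proof of Theorem 3.3

#### B.4.1 Main argument

For $\beta\in(0,1)$, define
$$\mathcal S(\tau,\beta)=\sup_{r>0}\bar\Phi(\tau/\sqrt r)\,\Psi_{r/\sqrt2}(\beta).$$
The expression under the supremum extends continuously by zero to $r=0$ and $r=\infty$. So $\mathcal S$ is continuous, and it is strictly increasing in $\beta$. Substituting $t=\tau/\sqrt r$ shows that $\mathcal S(\tau,\beta)\le\alpha$ exactly when $\beta\le\beta^*(\tau)$.

*No rule exceeds the envelope.* Fix $r$ in Lemma B.4. Lemma B.3(i) gives $\sqrt B\rho(K)\to_pr$. Since $B=o(n^2)$, Lemma B.5(ii) then gives $D\to_pr/\sqrt2$. Every limit point $\beta$ of $\beta_n(\tau B^{-1/4})$ therefore satisfies $\bar\Phi(\tau/\sqrt r)\Psi_{r/\sqrt2}(\beta)\le\alpha$ for all $r$. Hence $\beta\le\beta^*(\tau)$.

*The envelope is attained.* Fix $0<\beta<\beta^*(\tau)$, and take $\eta$ so small that $\eta+\mathcal S(\tau-\eta,\beta)<\alpha$. Consider the rule that rejects when $\psi_\eta=1$ or (3.1) holds.

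Any sequence $K_n$ has a subsequence on which $\sqrt B\rho(K_n)$ converges in $[0,\infty]$. By Lemma B.6, the null probability of (3.1) is thus at most $\mathcal S(\tau-\eta,\beta)+o(1)$, uniformly in $K$. Together with Theorem 2.1, this makes the rule valid for all large $n$.

Along any sequence of alternatives in $\mathcal A(\tau B^{-1/4})$, pass to a subsequence with $B^{1/4}\theta\to u\in[\tau,\infty]$. If $u=\infty$, the power tends to one by Theorem 3.1. If $u<\infty$, Lemma B.2 and (A.1) give
$$B^{1/4}\bar x\to_pu,\qquad\sqrt B\hat v\Rightarrow N(0,2).$$
The limiting power is then at least $\beta-\bar\Phi(1/(\sqrt2\eta))$. Let $\eta\downarrow0$ and then $\beta\uparrow\beta^*(\tau)$. ∎

#### B.4.2 Technical lemmas for Theorem 3.3

Both lemmas concern the $K$-model under Condition 2, with $K$ an arbitrary positive definite matrix.

**Lemma B.5.** There are $\rho_0,C>0$ such that the following hold for large $n$ whenever $\rho=\rho(K)\le\rho_0$.

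(i) $\operatorname{Var}\{\operatorname{tr}(A\Pi_1)\}\le C\|A\|^2$ for every symmetric $A$.

(ii) $\mathbb E(w-\rho)^2\le C(n^{-2}+\rho/n)$.

*Proof.* We may take $K=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$ with $\lambda_1\ge\dots\ge\lambda_N$. Write $X=GK^{1/2}$ and $\Pi=X^+X$, where $X^+$ is the pseudoinverse. Put $i_0=\lceil k/2\rceil$ and $i_1=\lfloor(k+N)/2\rfloor$.

*Step 1: small $\rho$ implies $\lambda_{i_0}\le C\lambda_{i_1}$.* If not, there is a sequence with $\rho\to0$ and $\lambda_{i_0}/\lambda_{i_1}\to\infty$. Let $\ell=\lfloor a(1-a)N/8\rfloor$. A bounded number of steps of length $\ell$ cover $[i_0,i_1]$. So $\lambda_i/\lambda_{i+\ell}\to\infty$ for some $i\in[i_0,i_1]$ depending on $n$.

Let $X_{\mathcal J}$ consist of the columns in $\mathcal J=\{i+\ell+1,\dots,N\}$. Then
$$\sum_{j\in\mathcal J}\Pi_{jj}=\operatorname{tr}\{(XX^\top)^{-1}X_{\mathcal J}X_{\mathcal J}^\top\},$$
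and the matrix in braces has its eigenvalues in $[0,1]$. Consider unit vectors $u\in\mathbb R^k$ supported on the first $\min(i,k)-\ell$ coordinates. By (F2), uniformly over these vectors,
$$\frac{\|X_{\mathcal J}^\top u\|^2}{\|X^\top u\|^2}=O_p(\lambda_{i+\ell}/\lambda_i).$$
By Courant–Fischer, the smallest $\min(i,k)-\ell$ eigenvalues are therefore $o_p(1)$. Taking expectations gives
$$\sum_{j\in\mathcal J}M_{jj}\le k-\min(i,k)+\ell-a(N-i-\ell)+o(N)\le-\frac{a(1-a)N}4+o(N).$$
The last step uses $\min(i,k)-ai=\min\{(1-a)i,\,a(N-i)\}\ge a(1-a)N/2$. But the left side has absolute value at most $\sqrt N\|M\|_F=o(N)$, a contradiction.

*Step 2: proof of (i).* Let $G_{[i]}$ denote the first $i$ columns of $G$. Then
$$\|X^+\|\le\frac{\lambda_{i_1}^{-1/2}}{s_{\min}(G_{[i_1]})},\qquad\|(I-\Pi)K^{1/2}\|\le\lambda_{i_0}^{1/2}\Big(1+\frac{\|G\|}{s_{\min}(G_{[i_0]})}\Big).$$
The first bound follows from $XX^\top\succeq\lambda_{i_1}G_{[i_1]}G_{[i_1]}^\top$. The second is the range-finder argument of Halko et al. (2011). Indeed, $(I-\Pi)K^{1/2}u=(I-\Pi)K^{1/2}(u-G^\top u')$ for every $u'$. Choose $u'$ of least norm such that the first $i_0$ coordinates of $u-G^\top u'$ vanish.

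The differential of $\operatorname{tr}(A\Pi)$ is $2\operatorname{tr}\{K^{1/2}(I-\Pi)AX^+\,dG\}$. Its gradient in $G$ thus has squared norm at most
$$4k\,\|A\|^2\,\|(I-\Pi)K^{1/2}\|^2\,\|X^+\|^2 .$$
By Step 1 and (F2), this has mean at most $C\|A\|^2$. The function is bounded and rational, hence absolutely continuous on almost every coordinate line. The Gaussian Poincaré inequality proves (i).

*Step 3: proof of (ii).* Put $Z_b=\Pi_b-\mathbb E\Pi_b$, so that $\operatorname{tr}Z_b=0$ and $\|Z_b\|\le1$. With $f(g)=\mathbb E_Z(g^\top Z_1g)^2$,
$$w=1+\gamma m-f(e)/s^2,\qquad\bar f:=\mathbb Ef(e)=\frac{2\operatorname{tr}\mathbb EZ_1^2}{N(N+2)}\le\frac2N .$$
Let $\mathcal H_d(T)$ be the degree-$d$ Hermite polynomial with leading part $\langle T,g^{\otimes d}\rangle$. Its squared $L^2$ norm is at most $d!\|T\|_F^2$. Wick's formula gives
$$f(g)-\bar f\|g\|^4=\mathcal H_4\big(\mathbb E(Z_1\otimes Z_1)-\bar f\,I\otimes I\big)+4\mathcal H_2(T_0),$$
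where $T_0$ is the traceless part of
$$\mathbb EZ_1^2=a(1-a)I+(1-2a)M-M^2.$$
Here $\|T_0\|_F\le2\|M\|_F$ and $\bar f\|I\otimes I\|_F\le2$. By (i),
$$\|\mathbb E(Z_1\otimes Z_1)\|_F^2=\mathbb E(\operatorname{tr}Z_1Z_2)^2\le C.$$
Since $\|g\|$ is independent of $g/\|g\|$ and $\mathbb E\|g\|^8\ge N^4$,
$$N^4\operatorname{Var}f(e)\le\mathbb E\{f(g)-\bar f\|g\|^4\}^2\le C(1+N\rho).$$
Combining this with $s^{-4}=O(N^2)$, $\gamma^2\mathbb Em^2\le C\rho/n$ and $\mathbb Ew=\rho$ proves (ii). ∎

**Lemma B.6.** Let $B\to\infty$, $B=o(n^2)$ and $\sqrt B\rho(K_n)\to r\in[0,\infty]$.

(i) If $r<\infty$, then $(B^{1/4}\bar x,\sqrt B\hat v)\Rightarrow N(0,r)\otimes N(r,2)$.

(ii) If $r=\infty$, then $\sqrt B|\hat v|\to_p\infty$.

*Proof.* (i) If $r>0$, then $\|M\|_F^2\asymp n/\sqrt B\to\infty$ while $\|M\|\le1$. So (F1) gives $B^{1/4}m\Rightarrow N(0,r)$. For $r=0$ this follows from $\mathbb Em^2=\rho$. Lemma B.5(ii) gives $\sqrt Bw\to_pr$. By (A.1),
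$$B^{1/4}\bar x=B^{1/4}m+o_p(1),\qquad\sqrt B\hat v=r-\sqrt B(\bar H-m_2)+o_p(1).$$
Because $m$ is a function of $e$, it remains to check the hypotheses of (F6).

Put $A_b=\Pi_b-aI$. Then $\|A_b\|\le1$ and $\|A_b\|_F^2=Na(1-a)$. By Lemma B.5(i),
$$\operatorname{tr}(A_1A_2)=\operatorname{tr}(MA_2)+\operatorname{tr}(Z_1A_2)=o(N)+O_p(1).$$
Applying (F1) conditionally to linear combinations of $A_1$ and $A_2$ shows that $(x_1,x_2)\Rightarrow N(0,I_2)$. All moments are bounded, so $\mathbb EH_1^2H_2^2\to4$. The other hypotheses follow from (F1) and $m_2=m^2-w$.

(ii) The average $\bar Z$ of the $Z_b$ satisfies $\mathbb E\|\bar Z\|_F^2\le Na(1-a)/B$. The quantity $v$ in (B.1) therefore obeys $\sqrt v\ge\sqrt\rho-O_p(B^{-1/2})$. Hence $\sqrt Bv\to_p\infty$, and (B.1) gives the claim. ∎

### B.5 Proof of Proposition 4.1

By scale invariance, take $\sigma=1$. By Step 2 of Lemma B.4, $\mathbf y$ has the law of $\mathbf y^0+(\xi'-\xi^0)\mathbf 1$. Here $\mathbf y^0$ and its shift $\xi^0$ come from null data in dimension $p$, and $\xi'=O_p(\theta+\sqrt{n/p})$ is independent of them.

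Apply Lemma B.3 with $q=p$. Up to $o(1)$ in total variation, $\mathbf y$ has the law of $(y_b^*+t)_b$, where the $y_b^*$ are i.i.d. with law $\nu_0$ and independent of
$$t=m+\xi'-\xi^0=O_p(\theta+\sqrt{n/p})=o_p\{(\log B)^{-3/2}\}.$$

Let $F$ be the distribution function of $\nu_0$, and put $\mathcal C(y)=\tan[\pi\{F(y)-1/2\}]$. Then $T_{\rm CRPT}=B^{-1}\sum_b\mathcal C(y_b)$. By (B.4),
$$\frac{\min(F,1-F)}{F'}\ge\int_0^\infty e^{-|x|u-Cu^2}du\ge\frac c{1+|x|}.$$
Consequently $(\operatorname{arcsinh}\mathcal C)'=\pi F'/\sin(\pi F)\le C(1+|x|)$.

The function $x$ is uniformly Lipschitz in $y$, and $\max_b|x(y_b^*)|=O_p(\sqrt{\log B})$. So, uniformly in $b$,
$$|\mathcal C(y_b^*+t)-\mathcal C(y_b^*)|\le\{1+|\mathcal C(y_b^*)|\}\,O_p(|t|\sqrt{\log B}).$$
The $\mathcal C(y_b^*)$ are independent standard Cauchy variables. Their average is standard Cauchy, and the average of their absolute values is $O_p(\log B)$. The shift therefore changes their average by $O_p\{|t|(\log B)^{3/2}\}=o_p(1)$. ∎
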